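# Precision Cannot Replace Bits: Lower Bounds for Every Efficient QUBO Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing machines accept quadratic unconstrained binary optimization (QUBO) problems of limited size, and many formulations have been designed to save binary variables. The usual lower bounds count free real parameters. They do not cover integer inputs when a formulation may use large coefficients and a decoder, as decomposed quadratization does. We prove lower bounds that cover every efficient method. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no randomized polynomial-time algorithm learns an optimal Bayesian network with $n$ vertices and at most $m\ge2$ parents per vertex while sending $O(n^{m+1-\varepsilon})$ terms in total to a QUBO solver. The coefficients, the decoding and the number of adaptive calls are unrestricted. For $k$-SAT with $k\ge3$ the corresponding exponent is $k$. Both exponents are optimal. The resulting exponent $k/2$ for the number of variables is optimal for even $k$. We also prove, without any assumption, that quadratizing functions of $n$ variables with $b$-bit values takes $\Theta(\sqrt{b2^n/n})$ variables for all $1\le b\le n$.

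## 1 Introduction

Score-based Bayesian network structure learning searches for a directed acyclic graph (DAG) that maximizes a sum of local scores. O'Gorman et al. (2015) expressed this search as a QUBO so that it can be run on an annealing machine. Whether an instance fits on the machine depends on the number of binary variables and, on sparsely connected hardware, on the number of terms.

The standard route to a QUBO is quadratization, which keeps the original variables and adds auxiliary ones (Rosenberg 1975). Shikuri (2025) introduced decomposed quadratization, in which a decoder recovers the original variables afterwards, and obtained large savings for structure learning. That paper also notes a limit of its construction: each term needs a bias or a coupler, so the number of variables is at least about the square root of the number of terms. We ask whether some other formulation can pass this limit.

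Anthony et al. (2017) showed by a dimension count that quadratization needs $\Theta(2^{n/2})$ auxiliary variables in general and $\Omega(n^{k/2})$ for degree $k$. Berwald, Chancellor, and Dridi (2021) count degrees of freedom for encodings of discrete variables. These arguments concern arbitrary real inputs. The bounds for specific functions in Boros, Crama, and Rodríguez-Heck (2020) and Friedl et al. (2026) keep the original variables. None of these results restricts a formulation that treats integer inputs and only has to preserve the optimum.

Kernelization theory does address such formulations. Dell and van Melkebeek (2014) proved that $k$-SAT cannot be compressed to $O(n^{k-\varepsilon})$ bits unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which would collapse the polynomial hierarchy. This settles the case of short coefficients and deterministic formulations. Long coefficients, however, can hold extra information, and for exact-weight problems they do (Jansen, Roy, and Włodarczyk 2021). Comparison decision trees solve a QUBO with $J$ variables using $\tilde O(J^3)$ queries (Kane, Lovett, and Moran 2019; Cohen-Addad et al. 2025). Combining these works gives the exponent $k/3$ for the number of variables, for deterministic algorithms. For 3-SAT this does not even exclude a linear number of variables.

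In this study, we show that the square-root limit holds, up to a factor $n^\varepsilon$, for every randomized polynomial-time algorithm with access to a QUBO solver (Theorem 4.2 and Corollary 4.3). Table 1 lists the exponents. The proof has two parts. A volume argument shows that a call with $d$ terms can be summarized in $O(d\log d)$ bits, however long its coefficients are. The summary cannot be computed efficiently, so we prove an incompressibility theorem that only needs summaries to be checked. We also determine the size of quadratization at every finite precision (Theorem 5.3).

| Problem | Terms, necessary and sufficient | Variables in one call, necessary | Variables in one call, sufficient |
|---|---|---|---|
| $k$-SAT | $k$ | $k/2$ | $\lceil k/2\rceil$ |
| Structure learning | $m+1$ | $(m+1)/2$ | $\lceil m/2\rceil+1$ |

*Table 1: Exponents of $n$. The lower bounds assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. The upper bounds come from known formulations.*

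## 2 Preliminary

We write $[u]=\{1,\dots,u\}$. The integers $k\ge3$ and $m\ge2$ are constants.

### 2.1 Bayesian Network Structure Learning

An instance has vertices $X_1,\dots,X_n$ and an integer local score $\log S_i(W)$ for each set $W$ of at most $m$ vertices other than $X_i$. The score of a DAG with parent sets $\Pi_1,\dots,\Pi_n$ is $\sum_i\log S_i(\Pi_i)$. The problem $\mathrm{BNSL}_m$ asks whether some DAG with at most $m$ parents per vertex reaches a given score. An algorithm that finds an optimal network also decides this problem.

### 2.2 QUBO Formulation

**Definition 2.1** (Shikuri 2025)**.** A *decomposed quadratization* of $f:\{0,1\}^n\to\mathbb R$ with $J$ variables consists of a *decoder* $g_1:\{0,1\}^J\to\{0,1\}^n$ and a quadratic polynomial $g_2$ such that, for all $\boldsymbol p$,
$$f(\boldsymbol p)=\min\{g_2(\boldsymbol q)\mid g_1(\boldsymbol q)=\boldsymbol p\}.$$
It is a *quadratization* if $g_1$ is the projection onto the first $n$ coordinates.

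The decoder is onto, so $J\ge n$. Without a restriction on the decoder or on the time to construct it, little more can be said.

**Proposition 2.2.** Every $f:\{0,1\}^n\to\{0,\dots,2^b-1\}$ has a decomposed quadratization with $n+b$ variables.

*Proof.* See Appendix A.1. ∎

That construction uses a minimizer of $f$. We therefore restrict the running time in Sections 3 and 4, and the decoder in Section 5.

### 2.3 Hybrid Algorithm

A *solver* receives a multilinear quadratic polynomial with rational coefficients and returns its lexicographically first minimizer. We drop the constant term and unused variables, and we ignore calls with no terms.

**Definition 2.3.** A *hybrid algorithm* for a decision problem is a randomized polynomial-time algorithm that may call the solver adaptively and answers correctly with probability at least $2/3$. It has *load* $T$ if, in every run, its calls have at most $T$ terms in total.

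An algorithm that works for arbitrary tie-breaking also works with this solver. A decomposed quadratization preserves the minimum value, so any polynomial-time construction of one gives a hybrid algorithm with a single call. The definition also covers penalty tuning, minor embedding and decomposition into subproblems.

The next example shows that counting couplers does not by itself bound the load. It uses the standard packing of several equations into one.

**Example 2.4.** The number of violated clauses of a 3-CNF formula can be written as $\sum_\lambda(1-\lambda)Q_\lambda$. Here $\lambda$ ranges over the $2n$ literals, and each $Q_\lambda$ is quadratic with nonnegative integer values $O(n^2)$. Introduce integers $w_\lambda$ of $O(\log n)$ bits. The formula is satisfiable exactly when the quadratic equations $Q_\lambda-w_\lambda=0$ and $\sum_\lambda(1-\lambda)w_\lambda=0$ have a common solution. Call their left sides $E_0,\dots,E_{2n}$, and take an integer $M$ larger than all their absolute values. Then $\sum_jM^jE_j$ has $O(n\log n)$ variables, and it has a zero exactly when the formula is satisfiable.

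Hence a machine that finds zeros of quadratic polynomials would need only $O(n^2\log^2n)$ terms for 3-SAT. Our lower bound has to use the fact that the solver minimizes.

We use one result from complexity theory. It is the set lower bound protocol of Goldwasser and Sipser (1986), with its public coins fixed by advice in the usual way.

**Fact 2.5.** There is a nondeterministic polynomial-time machine with polynomial advice that, given a Boolean circuit $C$ and a rational number $v$, accepts if $\Pr[C=1]\ge v$ and rejects if $\Pr[C=1]<0.9v$.

## 3 Capacity of a QUBO Solver

Fix the $d$ monomials of a call, and let $Y\subseteq\{0,1\}^d$ be the set of their value vectors. The solver minimizes $\langle\boldsymbol\theta,\boldsymbol y\rangle$ over $Y$, where $\boldsymbol\theta$ is the coefficient vector. Distinct multilinear monomials, including the constant one, are linearly independent. Therefore $Y$ affinely spans $\mathbb R^d$.

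**Definition 3.1.** A *cell* is a set $\{\sum_{i=1}^r\lambda_i\boldsymbol a_i\mid\lambda_1,\dots,\lambda_r>0\}$, where $0\le r\le d$ and the *generators* $\boldsymbol a_i\in\mathbb Z^d$ are linearly independent with entries of absolute value at most $d!$.

Given the generators, membership in a cell can be tested by Gaussian elimination.

**Lemma 3.2.** Suppose that $Y\subseteq\{0,1\}^d$ affinely spans $\mathbb R^d$. Then $\mathbb R^d$ can be partitioned into at most $2^d\,d!\,(d+1)!$ cells such that the set of minimizers of $\langle\boldsymbol\theta,\cdot\rangle$ over $Y$ depends only on the cell of $\boldsymbol\theta$.

*Proof.* See Appendix A.2. ∎

The count applies to chains of faces the volume argument that bounds the number of facets of a 0/1-polytope. That argument goes back to Bárány; see Fleiner, Kaibel, and Rote (2000).

Fix one such partition for each list of monomials. The *transcript* of a run consists of its final answer and, for each call in order, the list of monomials, the generators of the cell and the reply of the solver.

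**Lemma 3.3.** There are at most $(2T)^{O(T)}$ transcripts of runs with at most $T$ terms, where $T\ge1$. Each has a description of length polynomial in $T$. Given one of them, an input and the random bits, one can decide in polynomial time, without the solver, whether the run has that transcript.

*Proof.* See Appendix A.3. ∎

Let $\mathrm{OR}_t$ be the problem of deciding whether at least one of $t$ given 3-CNF formulas on the variables $x_1,\dots,x_s$ is satisfiable.

**Theorem 3.4.** Let $t=t(s)$ be polynomially bounded. Suppose that $\mathrm{OR}_t$ has a hybrid algorithm with load $T=T(s)\ge1$, where $T\log(2T)=o(t)$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

*Proof.* See Appendix A.4. ∎

The arguments of Fortnow and Santhanam (2011) and of Dell and van Melkebeek (2014) do not allow the algorithm to miss a satisfiable formula. The argument of Drucker (2015), simplified by Dell (2016), allows this error but needs to sample the compressed output efficiently. We cannot sample transcripts without the solver. Our proof follows Drucker and Dell in its first two steps. It then stores a few sampled transcripts with their probabilities as advice and applies Fact 2.5. The use of advice to hold statistics that a verifier cannot compute appears in Feigenbaum and Fortnow (1993).

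## 4 Optimal QUBO Size for Structure Learning

To apply Theorem 3.4, we place many formulas in one instance with few vertices. Indexing the formulas by tuples is a technique of Dell and Marx (2012).

**Lemma 4.1.** The following reductions can be computed in polynomial time.

1. $\mathrm{OR}_t$ with $t=u^k$ reduces to $k$-SAT with $O(us^3)$ variables.
2. $\mathrm{OR}_t$ with $t=u^{m+1}$ reduces to $\mathrm{BNSL}_m$ with $O(us^3)$ vertices and local scores in $\{0,1,s+m+1\}$.

*Proof.* See Appendix A.5. ∎

The following theorem is our main result.

**Theorem 4.2.** Let $\varepsilon>0$, and suppose that $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

1. $k$-SAT with $n$ variables has a hybrid algorithm with load $O(n^k)$, and none with load $O(n^{k-\varepsilon})$.
2. $\mathrm{BNSL}_m$ with $n$ vertices has a hybrid algorithm with load $O(n^{m+1})$, and none with load $O(n^{m+1-\varepsilon})$.

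The upper bounds are deterministic and use one call, with $O(n^{\lceil k/2\rceil})$ and $O(n^{\lceil m/2\rceil+1})$ variables respectively.

*Proof.* See Appendix A.6. ∎

A call with $J$ variables has at most $J(J+1)/2$ terms. On a hardware graph of bounded degree it has $O(J)$ terms. Also, the number of violated clauses of a $k$-CNF formula is a polynomial of degree at most $k$ with integer coefficients $O(n^k)$. These observations give the following.

**Corollary 4.3.** Let $\varepsilon>0$, and suppose that $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

1. No polynomial-time algorithm gives every integer polynomial of degree at most $k$ a decomposed quadratization with $O(n^{k/2-\varepsilon})$ variables. For even $k$, ordinary quadratization achieves $O(n^{k/2})$.
2. No hybrid algorithm solves $\mathrm{BNSL}_m$ with $n^{o(1)}$ calls of $O(n^{(m+1)/2-\varepsilon})$ variables each.
3. On hardware of bounded degree, no hybrid algorithm solves $\mathrm{BNSL}_m$ with $n^{o(1)}$ calls of $O(n^{m+1-\varepsilon})$ physical bits each.

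An instance has $O(n^{m+1})$ candidate parent sets. In the worst case, therefore, no efficient formulation improves on the square root of their number by a polynomial factor.

## 5 Quadratization with Finite Precision

We now remove the complexity assumption and restrict the decoder instead.

**Definition 5.1.** A decoder on $J$ variables is *simple* if it is computed by a Boolean circuit with at most $J^2$ two-input gates.

The circuit may depend on $f$. Projections are simple. So are the decoders of Shikuri (2025), in which each of the $n\le J$ outputs is a disjunction of inputs.

**Lemma 5.2.** Fix $M$ points of $\{0,1\}^n$. Consider the functions that have a decomposed quadratization with at most $J$ variables, real coefficients and a simple decoder. Their restrictions to the $M$ points include at most $2^{O(J^2(b+\log(2JM)))}$ vectors of $\{0,\dots,2^b-1\}^M$.

*Proof.* See Appendix A.7. ∎

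Counting the sign patterns of all comparisons between assignments would put $J^3$ in the exponent. We avoid this by the Minkowski sum argument used to count inference functions (Pachter and Sturmfels 2004; Elizalde and Woods 2007).

**Theorem 5.3.** There are absolute constants $c,C>0$ such that the following holds for all $1\le b\le n$.

1. Every $f:\{0,1\}^n\to\{0,\dots,2^b-1\}$ has a quadratization with at most $C\sqrt{b2^n/n}$ variables.
2. At most a $2^{-b2^{n-1}}$ fraction of these functions have a decomposed quadratization with a simple decoder and at most $c\sqrt{b2^n/n}$ variables, even with real coefficients.

*Proof.* See Appendix A.8. ∎

Thus the order $2^{n/2}$ of Anthony et al. (2017) is reached exactly when the values have $\Omega(n)$ bits. Boolean-valued functions save a factor of order $\sqrt n$, and no more. The upper bound stores information in the sorted order of coefficients. It is modeled on the synthesis of threshold circuits (Nechiporuk 1964; Lupanov 1973), with an added step that cancels the energy of each gate.

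## 6 Conclusion

Assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, we determined the exponent of the number of QUBO terms needed for structure learning and for $k$-SAT. For even degree we also determined the exponent of the number of variables. Large coefficients, decoders, randomness and adaptive calls do not lower these exponents. We also found the size of quadratization at every finite precision, up to a constant factor.

**Limitations.** First, we did not close the gap in the number of variables for odd $k$ or for structure learning. For 3-SAT the exponent lies between $3/2$ and $2$. Second, the bounds are for the worst case, and the hard instances are score tables that we do not derive from data. They are consistent with the savings that decomposed quadratization achieves on benchmarks. Third, Theorem 4.2 bounds the total size of the calls. It does not exclude a large polynomial number of small calls.

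**Future Works.** The main open case is degree three. A 3-CNF formula has only $O(n^3)$ bits, so comparing information with couplers cannot give an exponent above $3/2$. Progress needs a different kind of lower bound or a new formulation.

## References

Anthony, M.; Boros, E.; Crama, Y.; and Gruber, A. 2017. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming* 162.

Berwald, J.; Chancellor, N.; and Dridi, R. 2021. Understanding domain-wall encoding theoretically and experimentally. arXiv:2108.12004.

Boros, E.; Crama, Y.; and Rodríguez-Heck, E. 2020. Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization* 39.

Cohen-Addad, V.; et al. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Dell, H. 2016. AND-compression of NP-complete problems: Streamlined proof and minor observations. *Algorithmica* 75.

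Dell, H.; and Marx, D. 2012. Kernelization of packing problems. In *SODA*.

Dell, H.; and van Melkebeek, D. 2014. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM* 61.

Drucker, A. 2015. New limits to classical and quantum instance compression. *SIAM Journal on Computing* 44.

Elizalde, S.; and Woods, K. 2007. Bounds on the number of inference functions of a graphical model. *Statistica Sinica* 17.

Feigenbaum, J.; and Fortnow, L. 1993. Random-self-reducibility of complete sets. *SIAM Journal on Computing* 22.

Fleiner, T.; Kaibel, V.; and Rote, G. 2000. Upper bounds on the maximal number of facets of 0/1-polytopes. *European Journal of Combinatorics* 21.

Fortnow, L.; and Santhanam, R. 2011. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences* 77.

Friedl, K.; Gegő, L.; Kabódi, L.; and Nemkin, V. 2026. Succinct QUBO formulations for permutation problems by sorting networks. arXiv:2603.07579.

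Goldwasser, S.; and Sipser, M. 1986. Private coins versus public coins in interactive proof systems. In *STOC*.

Jansen, B. M. P.; Roy, S. K.; and Włodarczyk, M. 2021. On the hardness of compressing weights. In *MFCS*.

Kane, D. M.; Lovett, S.; and Moran, S. 2019. Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM* 66.

Lupanov, O. B. 1973. On the synthesis of circuits of threshold elements. *Problemy Kibernetiki* 26.

Nechiporuk, E. I. 1964. On the synthesis of networks of threshold elements. *Problemy Kibernetiki* 11.

O'Gorman, B.; Babbush, R.; Perdomo-Ortiz, A.; Aspuru-Guzik, A.; and Smelyanskiy, V. 2015. Bayesian network structure learning using quantum annealing. *European Physical Journal Special Topics* 224.

Pachter, L.; and Sturmfels, B. 2004. Tropical geometry of statistical models. *PNAS* 101.

Rosenberg, I. G. 1975. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* 17.

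Shikuri, Y. 2025. Decomposed quadratization: Efficient QUBO formulation for learning Bayesian network. In *AAAI*. arXiv:2006.06926.

## A Proof

### A.1 Proof of Proposition 2.2

Let $\boldsymbol p^*$ minimize $f$. Write $\boldsymbol q=(\boldsymbol p,v)$, where $v$ is a $b$-bit integer, and put $g_2(\boldsymbol p,v)=f(\boldsymbol p^*)+v$. Let $g_1(\boldsymbol p,v)=\boldsymbol p$ if $g_2(\boldsymbol p,v)=f(\boldsymbol p)$, and let $g_1(\boldsymbol p,v)=\boldsymbol p^*$ otherwise. Each $\boldsymbol p\ne\boldsymbol p^*$ has exactly one preimage, and its value is $f(\boldsymbol p)$. The preimages of $\boldsymbol p^*$ include $(\boldsymbol p^*,0)$, which minimizes $g_2$. ∎

### A.2 Proof of Lemma 3.2

Let $P$ be the convex hull of $Y$. For a nonempty face $F$, let $N(F)$ be the cone of vectors $\boldsymbol\theta$ for which every point of $F$ minimizes $\langle\boldsymbol\theta,\cdot\rangle$ over $P$. Since $P$ has dimension $d$, this cone contains no line, and $N(P)=\{0\}$. Its relative interior consists of the vectors whose optimal face is exactly $F$. Its relative boundary is the union of the cones $N(F')$ with $F'\supsetneq F$.

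**Generators.** By Cramer's rule, each facet has an integer inner normal with entries of absolute value at most $(d-1)!$. Each nonempty proper face $F$ is the intersection of at most $d$ facets. Let $\boldsymbol a_F$ be the sum of their normals. Then $\boldsymbol a_F$ has optimal face $F$ and entries of absolute value at most $d!$.

To a chain $F_1\subsetneq\dots\subsetneq F_r$ of nonempty proper faces we assign the cell generated by $\boldsymbol a_{F_1},\dots,\boldsymbol a_{F_r}$. The empty chain gives $\{0\}$. The generators are independent: they are nonzero, and $\boldsymbol a_{F_i}$ is not constant on $F_{i+1}$ whereas all later generators are. Every vector of the cell has optimal face $\bigcap_iF_i=F_1$.

**Partition.** Let $\boldsymbol\theta\ne0$ have optimal face $F_1$. There is exactly one $\lambda_1>0$ for which $\boldsymbol\theta-\lambda_1\boldsymbol a_{F_1}$ lies on the relative boundary of $N(F_1)$. This remainder has a strictly larger optimal face. Repeating until the remainder is zero places $\boldsymbol\theta$ in a cell.

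Conversely, suppose that $\boldsymbol\theta$ is a positive combination along a chain. The first face of the chain is the optimal face of $\boldsymbol\theta$, and the sum of the other summands lies on the relative boundary of its cone. The combination is therefore the one just constructed. Hence the cells partition $\mathbb R^d$.

**Count.** Every chain is part of a full chain $F_0\subset\dots\subset F_{d-1}$ with $\dim F_i=i$, and a full chain has $2^d$ subchains. Put $F_d=P$.

Triangulate $P$ with vertices in $Y$. Each $d$-simplex has volume at least $1/d!$ and $P$ lies in the unit cube, so there are at most $d!$ of them. The triangulation induces a triangulation of every face. Given a full chain, we can therefore choose simplices $\Delta_0\subset\dots\subset\Delta_d$ of the triangulation, one after another, with $\Delta_i\subseteq F_i$ and $\dim\Delta_i=i$. Then $F_i$ is the intersection of $P$ with the affine hull of $\Delta_i$. So the chain is determined by $\Delta_d$ and an ordering of its vertices. There are thus at most $d!\,(d+1)!$ full chains. ∎

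### A.3 Proof of Lemma 3.3

A call with $d$ terms has at most $2d$ variables, so there are at most $(2d)^{2d}$ lists of monomials. By Lemma 3.2, each list has at most $(2d)^{O(d)}$ cells. The list and the cell determine the set of minimizing assignments, and hence the reply. There are $2^T$ sequences of positive integers with sum at most $T$. Together these give the count. The bound on the description length follows from Definition 3.1.

To test a run, simulate the algorithm. At each call, check that the monomials are the recorded ones and that the coefficient vector lies in the recorded cell. If so, the recorded reply is the true reply, and the simulation continues with it. Finally, check the number of calls and the answer. ∎

### A.4 Proof of Theorem 3.4

We give a nondeterministic polynomial-time machine with polynomial advice that accepts exactly the unsatisfiable 3-CNF formulas. A formula on $s$ variables is a subset of the $\ell=O(s^3)$ possible clauses, so there are $2^\ell$ formulas. By Lemma 3.3, for large $s$ there are at most $e^{t/800}$ transcripts. The finitely many smaller values of $s$ are handled by a table. We may assume that the algorithm uses a fixed polynomial number $\rho$ of random bits.

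A *context* $\kappa$ consists of a position $i\in[t]$ and a pair of unsatisfiable formulas for every other position. Put a formula $\phi$ at position $i$, put an independent uniform member of its pair at every other position, and run the algorithm. Let $P_{\kappa,\phi}$ be the distribution of the transcript. We write $\Delta$ for total variation distance.

**Step 1.** *For every nonempty set $U$ of unsatisfiable formulas, there are a context $\kappa$ and $\psi\in U$ such that $\Delta(P_{\kappa,\phi},P_{\kappa,\psi})\le1/10$ for at least half of all $\phi\in U$.*

Draw formulas $\phi_{j,0},\phi_{j,1}$ for $j\in[t]$ independently and uniformly from $U$, and fix them for the moment. Let $\boldsymbol\sigma\in\{0,1\}^t$ be uniform, and let $\mathsf T$ be the transcript on the input $(\phi_{j,\sigma_j})_j$. The bits $\sigma_i$ are independent, so, with information measured in nats,
$$\sum_{i\in[t]}I(\sigma_i;\mathsf T)\le I(\boldsymbol\sigma;\mathsf T)\le H(\mathsf T)\le t/800.$$

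Let $\Delta_i$ be the distance between the distributions of $\mathsf T$ given $\sigma_i=0$ and given $\sigma_i=1$. Each is at distance $\Delta_i/2$ from their average, so Pinsker's inequality gives $I(\sigma_i;\mathsf T)\ge\Delta_i^2/2$. The average of $\Delta_i$ over $i$ is therefore at most $1/20$.

Now average over the draw as well. We can fix $i$ and all formulas except $\phi_{i,1}$ so that the expectation of $\Delta_i$ over $\phi_{i,1}$ is at most $1/20$. The fixed formulas define $\kappa$ and $\psi=\phi_{i,0}$. Markov's inequality proves the claim.

**Step 2.** Start with all unsatisfiable formulas. Apply Step 1, remove the formulas within distance $1/10$, and repeat. This gives a list of at most $\ell+1$ pairs $(\kappa,\psi)$. Every unsatisfiable $\phi$ satisfies $\Delta(P_{\kappa,\phi},P_{\kappa,\psi})\le1/10$ for some listed pair.

If $\phi$ is satisfiable, the distance is at least $1/3$ for every listed pair. Indeed, the answer is part of the transcript. It is "yes" with probability at least $2/3$ under $P_{\kappa,\phi}$ and at most $1/3$ under $P_{\kappa,\psi}$.

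**Step 3.** For a listed pair and any formula $\phi$,
$$1-\Delta(P_{\kappa,\phi},P_{\kappa,\psi})=\mathbb E_{\tau\sim P_{\kappa,\psi}}\min\Bigl\{1,\frac{P_{\kappa,\phi}(\tau)}{P_{\kappa,\psi}(\tau)}\Bigr\}.$$
The distribution of $\tau$ does not depend on $\phi$, and the quantity being averaged lies in $[0,1]$. By Hoeffding's inequality and a union bound, there are $R=O(\ell)$ transcripts $\tau_1,\dots,\tau_R$ in the support of $P_{\kappa,\psi}$ such that
$$A_{\kappa,\psi}(\phi)\equiv\frac1R\sum_{r\in[R]}\min\Bigl\{1,\frac{P_{\kappa,\phi}(\tau_r)}{P_{\kappa,\psi}(\tau_r)}\Bigr\}$$
is within $0.01$ of this expectation for all $2^\ell$ formulas $\phi$. Hence an unsatisfiable $\phi$ has $A_{\kappa,\psi}(\phi)\ge0.89$ for some listed pair. A satisfiable $\phi$ has $A_{\kappa,\psi}(\phi)<0.68$ for every listed pair.

**Step 4.** For each listed pair, the advice contains $\kappa$, the transcripts $\tau_r$ and the numbers $P_{\kappa,\psi}(\tau_r)$. These numbers are multiples of $2^{-(\rho+t-1)}$, so the advice has polynomial length. We also include the advice of Fact 2.5. By Lemma 3.3, from $\kappa$, $\phi$ and $\tau_r$ we can build in polynomial time a circuit $C_r$ with $\Pr[C_r=1]=P_{\kappa,\phi}(\tau_r)$.

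On input $\phi$, the machine guesses a listed pair and multiples $v_1,\dots,v_R\in[0,1]$ of $2^{-(\rho+t-1)}$. It accepts if
$$\frac1R\sum_{r\in[R]}\min\Bigl\{1,\frac{v_r}{P_{\kappa,\psi}(\tau_r)}\Bigr\}\ge0.89$$
and the machine of Fact 2.5 accepts every $(C_r,v_r)$.

If $\phi$ is unsatisfiable, the true probabilities for a suitable pair lead to acceptance. Conversely, acceptance implies $P_{\kappa,\phi}(\tau_r)\ge0.9v_r$ for all $r$. Then $A_{\kappa,\psi}(\phi)\ge0.9\cdot0.89>0.68$, so $\phi$ is unsatisfiable. ∎

### A.5 Proof of Lemma 4.1

As above, $\ell=O(s^3)$ is the number of possible clauses.

**Part 1.** Index the formulas as $\phi_{\boldsymbol a}$ with $\boldsymbol a\in[u]^k$. In addition to $x_1,\dots,x_s$, use variables $y_{i,h}$ and $w_{C,h}$, where $i\in[k]$, $h\in[u]$ and $C$ is a possible clause. Take the following clauses:

- (a) $y_{i,1}\vee\dots\vee y_{i,u}$ for every $i$;
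- (b) $C\vee\neg y_{1,h}\vee w_{C,h}$ for every $C$ and $h$;
- (c) $\neg w_{C,a_1}\vee\neg y_{2,a_2}\vee\dots\vee\neg y_{k,a_k}$ for every $\boldsymbol a$ and every $C\in\phi_{\boldsymbol a}$.

Suppose that $\boldsymbol x$ satisfies $\phi_{\boldsymbol a}$. Set $y_{i,h}=1$ exactly when $h=a_i$. Set $w_{C,h}=1$ exactly when $h=a_1$ and $\boldsymbol x$ violates $C$. Then all clauses hold.

Conversely, take a satisfying assignment. By (a), choose $a_i$ with $y_{i,a_i}=1$ for each $i$. For $C\in\phi_{\boldsymbol a}$, clause (c) gives $w_{C,a_1}=0$, and then (b) shows that $C$ holds.

The clauses (c) have width $k$. The clauses (a) and (b) have total length $O(u\ell)$, so the standard splitting into clauses of width three adds $O(u\ell)$ variables.

**Part 2.** Index the formulas by $\boldsymbol a=(a_0,\dots,a_m)\in[u]^{m+1}$. Pad each with copies of $x_1\vee\neg x_1$ to a list of exactly $\ell$ clauses. Put $K=s+m$.

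The *light* vertices are the $2s$ literals and the selectors $y_{i,h}$ with $i\in[m]$ and $h\in[u]$. They form $K$ disjoint groups $G_1,\dots,G_K$, namely the $s$ pairs of opposite literals and the $m$ sets $\{y_{i,h}\mid h\in[u]\}$. The *heavy* vertices and their listed parent sets are shown below. Here $\lambda$ is a literal, $h\in[u]$, $j\in[\ell]$, and $e_{h,0}$ means $z_K$.

| Vertex | Listed parent sets |
|---|---|
| $z_1$ | $\{v\}$ for $v\in G_1$ |
| $z_i$, $2\le i\le K$ | $\{z_{i-1},v\}$ for $v\in G_i$ |
| $w_{\lambda,h}$ | $\{\lambda,y_{1,h}\}$ |
| $c_{h,j}$ | $\{w_{\lambda,a_1},y_{2,a_2},\dots,y_{m,a_m}\}$ whenever $a_0=h$ and $\lambda$ occurs in clause $j$ of $\phi_{\boldsymbol a}$ |
| $e_{h,j}$ | $\{e_{h,j-1},c_{h,j}\}$ |
| $o$ | $\{e_{h,\ell}\}$ for $h\in[u]$ |

In addition, $\{o\}$ is listed for every vertex other than $o$. It is the only listed set of a light vertex. There are $O(u\ell)$ vertices, and every listed set has at most $m$ elements.

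Light vertices have weight $1$ and heavy vertices have weight $K+1$. The local score of a vertex is its weight if its parent set is listed, and $0$ otherwise. The *loss* of a DAG is the total weight minus its score. We claim that some DAG has loss at most $K$ exactly when some formula is satisfiable.

Suppose that $\boldsymbol x$ satisfies $\phi_{\boldsymbol a}$. Give no parents to the $s$ true literals and the $m$ selectors $y_{i,a_i}$. Next treat, in this order, the vertices $z_i$, the vertices $w_{\lambda,a_1}$ with $\lambda$ true, the vertices $c_{a_0,j}$, the vertices $e_{a_0,j}$, and $o$. Each has a listed set consisting of vertices already treated, and we choose that set. Give the parent set $\{o\}$ to all remaining vertices. The result is a DAG with loss $K$.

Conversely, suppose that a DAG has loss at most $K$. Then every heavy vertex has a listed parent set. Let $\mathcal A$ be the set of proper ancestors of $o$. By acyclicity, no vertex of $\mathcal A$ has parent $o$, so each light vertex of $\mathcal A$ contributes $1$ to the loss.

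Let $e_{a_0,\ell}$ be the parent of $o$. Following parent sets backwards, $\mathcal A$ contains every $c_{a_0,j}$, every $z_i$, and at least one vertex of every group. Since the loss is at most $K$, it contains exactly one vertex of every group. These vertices define an assignment $\boldsymbol x$ and indices $a_1,\dots,a_m$.

Fix $j$. The parent set of $c_{a_0,j}$ is $\{w_{\lambda,a_1'},y_{2,a_2'},\dots,y_{m,a_m'}\}$ for some literal $\lambda$ in clause $j$ of $\phi_{(a_0,a_1',\dots,a_m')}$. The parent set of $w_{\lambda,a_1'}$ is $\{\lambda,y_{1,a_1'}\}$. All these vertices lie in $\mathcal A$. Hence $a_i'=a_i$ for all $i$, and $\lambda$ is true under $\boldsymbol x$. Therefore $\boldsymbol x$ satisfies $\phi_{\boldsymbol a}$. ∎

### A.6 Proof of Theorem 4.2

**Lower bounds.** Let $r=k$ for $k$-SAT and $r=m+1$ for $\mathrm{BNSL}_m$. We may assume $\varepsilon<1$. Suppose that a hybrid algorithm has load $O(n^{r-\varepsilon})$. Take an integer $c\ge(3r+1)/\varepsilon$, and put $u=s^c$ and $t=u^r$. By Lemma 4.1, $\mathrm{OR}_t$ has a hybrid algorithm with load
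$$T=O\bigl((us^3)^{r-\varepsilon}\bigr)=O(t\,s^{3r-c\varepsilon})=O(t/s).$$
Since $\log t=O(\log s)$, we have $T\log(2T)=o(t)$. Theorem 3.4 gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

**Upper bounds.** These formulations are known (Rosenberg 1975; O'Gorman et al. 2015; Anthony et al. 2017), and we only count their size.

Consider a multilinear polynomial of degree at most $k$. Introduce a variable for every product of between $2$ and $\lceil k/2\rceil$ original variables. Tie each new variable $z$ to two shorter products $x$ and $y$ by a large multiple of $xy-2xz-2yz+3z$. This expression is zero if $z=xy$ and at least one otherwise. Every monomial is now a product of at most two variables. The result has $O(n^{\lceil k/2\rceil})$ variables and $O(n^k)$ terms. Applied to the number of violated clauses, this solves $k$-SAT.

For structure learning, use one variable for each possible edge. On parent sets of size at most $m$, the function $-\log S_i$ agrees with a polynomial of degree at most $m$ in the edges entering $X_i$. Quadratize these $n$ polynomials as above. Add large multiples of the penalties of O'Gorman et al. for parent set size and acyclicity, which use $O(n^2)$ variables and $O(n^3)$ terms. Since $m\ge2$, the totals are $O(n^{\lceil m/2\rceil+1})$ variables and $O(n^{m+1})$ terms. ∎

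### A.7 Proof of Lemma 5.2

Since $n\le J$, there are $2^{O(J^2\log(2J))}$ simple decoders on at most $J$ variables. Fix one of them, and let $Q_1,\dots,Q_M$ be the preimages of the $M$ points. Let $\boldsymbol y(\boldsymbol q)\in\{0,1\}^D$ list the values of all monomials of degree at most two, including the constant one. Here $D=O(J^2)$.

For $\boldsymbol\theta\in\mathbb R^D$, let $\boldsymbol y_i(\boldsymbol\theta)$ be the lexicographically first minimizer of $\langle\boldsymbol\theta,\cdot\rangle$ over $\boldsymbol y(Q_i)$. We claim that the tuple $(\boldsymbol y_i(\boldsymbol\theta))_{i\in[M]}$ is determined by its sum.

Suppose that $\boldsymbol\theta$ and $\boldsymbol\theta'$ give the same sum. The numbers $\langle\boldsymbol\theta,\boldsymbol y_i(\boldsymbol\theta')-\boldsymbol y_i(\boldsymbol\theta)\rangle$ are nonnegative and add up to zero, so they all vanish. Thus $\boldsymbol y_i(\boldsymbol\theta')$ is also a minimizer for $\boldsymbol\theta$, and $\boldsymbol y_i(\boldsymbol\theta')-\boldsymbol y_i(\boldsymbol\theta)$ is lexicographically nonnegative. These differences add up to zero, so they all vanish too. This proves the claim.

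The sum lies in $\{0,\dots,M\}^D$, so there are at most $(M+1)^D$ tuples. For a fixed tuple, the vector of values $(\langle\boldsymbol\theta,\boldsymbol y_i\rangle)_{i\in[M]}$ lies in a fixed subspace of dimension at most $D$. A vector of this subspace is determined by a fixed set of at most $D$ coordinates. The subspace therefore contains at most $2^{bD}$ vectors of $\{0,\dots,2^b-1\}^M$. Multiplying the three counts proves the lemma. ∎

### A.8 Proof of Theorem 5.3

**Lower bound.** Apply Lemma 5.2 to all $M=2^n$ points. For $J\le2^n$, at most $2^{O(J^2n)}$ of the $2^{b2^n}$ functions are obtained. If $J\le c\sqrt{b2^n/n}$ and $c$ is small, this number is at most $2^{b2^{n-1}}$.

**Upper bound.** If $b>n/6$, the bound $O(2^{n/2})$ of Anthony et al. (2017) suffices. Otherwise, let $w$ be the largest power of two with $w\le n/(6b)$. Put
$$B=2^{\lceil(n-\log_2w)/2\rceil},\qquad A=\frac{2^n}{wB}.$$
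Then $A\le B=O(\sqrt{b2^n/n})$. Since $\log_2w\le n/2$, we also have $2^{bw}\le2^{n/4}\le B$.

Split the input into three blocks. Read them as a row $0\le a<A$, a column $0\le c<B$ and a slot $0\le j<w$. Pack the values of all slots into the word
$$K(a,c)\equiv\sum_{0\le j<w}2^{bj}f(a,c,j)\in\{0,\dots,B-1\}.$$
For each row $a$, list the columns as $c_{a,1},\dots,c_{a,B}$ in nondecreasing order of $K(a,\cdot)$. For $0\le v\le B$, let $\nu_{a,v}$ be the number of columns with $K(a,c)<v$. Then $K(a,c_{a,r})\ge v$ exactly when $r>\nu_{a,v}$.

We use three layers of auxiliary variables, each with an intended value.

*Layer 0* consists of vectors $\boldsymbol\alpha$, $\boldsymbol\gamma$ and $\boldsymbol\sigma$, intended to be the indicator vectors of $a$, $c$ and $j$. Its penalty $H_0$ is
$$\Bigl(\sum_{a'}\alpha_{a'}-1\Bigr)^2+\Bigl(\sum_{a'}a'\alpha_{a'}-a\Bigr)^2$$
plus the same expressions for $\boldsymbol\gamma$ and $\boldsymbol\sigma$. It is quadratic, because $a$, $c$ and $j$ are linear in the input. It is zero at the intended values and at least one elsewhere.

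Each variable of the next two layers comes with an affine form in the earlier layers. Its intended value is $1$ exactly when the form is positive at their intended values.

*Layer 1* consists of $x_r^+$ and $x_r^-$ for $r\in[B]$, with the forms
$$\sum_{c'}c'\gamma_{c'}-\sum_{a'}c_{a',r}\alpha_{a'}\pm\tfrac12.$$
At the intended values, $x_r^+-x_r^-$ is the indicator of $c=c_{a,r}$.

*Layer 2* consists of $e_v$ for $0\le v\le B$, with the forms
$$\sum_{r\in[B]}r\,(x_r^+-x_r^-)-\sum_{a'}\nu_{a',v}\alpha_{a'}-\tfrac12.$$
At the intended values, $e_v$ is the indicator of $K(a,c)\ge v$.

Let $z$ be a variable of layer 1 or 2, and let $\Lambda$ be its form. The intended value of $\Lambda$ is half an odd integer that depends only on $(a,c)$. We denote it by $\Lambda[a,c]$. Give $z$ the quadratic penalty
$$\sum_{a',c'}\max\{0,\Lambda[a',c']\}\,\alpha_{a'}\gamma_{c'}-z\Lambda.$$
If the earlier layers have their intended values, this penalty is zero when $z$ has its intended value and at least $1/2$ otherwise. Let $H_1$ and $H_2$ be the sums of these penalties over the two layers.

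Let $\mathrm{dig}_j(v)$ be digit $j$ of $v$ in base $2^b$, and put
$$H_3\equiv\sum_{0\le v<B}\ \sum_{0\le j'<w}\mathrm{dig}_{j'}(v)\,(e_v-e_{v+1})\,\sigma_{j'},$$
$$g\equiv M_0H_0+M_1H_1+M_2H_2+H_3.$$
Choose $M_2$, $M_1$ and $M_0$ in this order, so that $M_i/2$ exceeds $2^b$ plus the largest absolute value of the sum of the later summands of $g$.

At the intended values, $g=H_3=f(a,c,j)$. For any other assignment of the auxiliary variables, let $i$ be the first layer with a wrong value. The earlier penalties vanish and $H_i\ge1/2$, so $g>2^b$. Hence $g$ is a quadratization of $f$. It has $n+A+w+4B+1=O(\sqrt{b2^n/n})$ variables. ∎
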